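# Multinomial Logistic MDPs: Regret Free of the Number of States under Coverability, and Minimax Exponents under Bounded Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies reinforcement learning with multinomial logistic transitions, where each of the $K$ next states has its own unknown weight vector. Zhang and Sugiyama suggested this model as a replacement for linear MDPs, whose $\sqrt T$ regret does not depend on $K$. We determine how much of that guarantee survives. With $d$ features, $A$ actions, horizon $H$ and coverability $C$, an optimistic algorithm has regret $\widetilde{\mathcal O}(H\sqrt{Cd}\,A^{1/4}T^{3/4})$. Neither $K$ nor the curvature constant $\kappa$ appears in any term. For logits bounded by a constant, we show that the minimax regret is
$$\sqrt T+\min\{n,\ (AT)^{1/4}\sqrt n\},\qquad n=\min\{K,T\},$$
up to polynomials in $d$ and $H$, logarithms, and an arbitrarily small power of $T$. With two actions, the rate is $T^{3/4}$ until $T=K$, then $\sqrt K\,T^{1/4}$ until $T=K^2$, and only then $\sqrt T$. Our algorithms are not computationally efficient in general. If noisy sparse parities are hard to learn, no polynomial-time algorithm has regret $\mathrm{poly}(d,\log K)\,T^{1-c}$ for any $c>0$.

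## 1 Introduction

In the multinomial logistic bandit (MLogB) [2], an action $\mathbf x\in\mathbb R^d$ produces outcome $y$ with probability proportional to $\exp(\mathbf w(y)^\top\mathbf x)$. Zhang and Sugiyama [1] gave an algorithm with $\widetilde{\mathcal O}(K\sqrt T)$ regret and constant cost per round, whose leading term avoids the exponentially large inverse curvature $\kappa$. One of their motivations, and their first proposed future direction, was reinforcement learning. A softmax always returns a probability vector, so it seems a more natural transition model than the linear one.

Taking the outcome to be the next state gives what we call a *softmax MDP*. As in a linear MDP [5], the learner knows a feature for each state-action pair, and each next state has an unknown vector. Both models have $Kd$ unknown parameters per step. Linear MDPs are useful because their regret is nevertheless independent of $K$. Is the same true of softmax MDPs?

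Existing results do not answer this. Work on multinomial logistic MDPs [6, 7, 8] assumes known features of the next state and one shared parameter. Writing a softmax MDP in that form requires dimension $Kd$, and the resulting bounds are trivial when there are more states than episodes.

**Table 1:** Dependence of the regret on $K$, $A$ and $T$. Only leading terms are shown for earlier work. Here $\Phi=\min\{n,(AT)^{1/4}\sqrt n\}$, $n=\min\{K,T\}$, and $k$ is any fixed positive integer.

| Model | Result | Regret | Condition |
|---|---|---|---|
| linear | [5] | $\sqrt T$ | |
| softmax | tabular method [9] | $\sqrt{KAT}$ | |
| softmax | [7] in dimension $Kd$ | $K\sqrt T$ | |
| softmax | Theorem 1 | $A^{1/4}T^{3/4}$ | coverability |
| softmax | Theorem 3 | $\sqrt T+T^{1/k}\Phi$ | bounded logits |
| softmax | Theorem 2 (lower bound) | $\sqrt T+\Phi$ | logits in $[-1,1]$, some $d\le 2kn^{1/k}$ |

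**Our Results.**

- Under coverability, softmax MDPs can be learned with no dependence on $K$ or $\kappa$. The Frobenius norm assumption of [1] implies coverability with a constant quadratic in that norm.
- Under bounded logits, we find the optimal exponents of $K$, $A$ and $T$ among all bounds polynomial in $d$. In particular, a bound that is polynomial in $d$ and free of $K$ cannot improve the exponents in $A^{1/4}T^{3/4}$. Softmax MDPs are therefore strictly harder than linear MDPs.
- Under a standard hardness conjecture, learning with no polynomial dependence on $K$ cannot be both statistically and computationally efficient.

## 2 Softmax MDPs with Regret Free of the Number of States

This section introduces the model and gives the $K$-free algorithm.

### 2.1 Problem Formulation

There are $K$ states $\{0,\dots,K-1\}$, $A$ actions, and $T$ episodes of length $H$, with $K,A,T\ge2$. Each episode starts at a fixed state $s_1$. The rewards $r_h(s,a)\in[0,1/H]$ and features $\phi_h(s,a)\in\mathbb R^d$ are known. The transitions are
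$$P_h(y\mid s,a)=\frac{\exp(\mathbf w_h(y)^\top\phi_h(s,a))}{\sum_{y'}\exp(\mathbf w_h(y')^\top\phi_h(s,a))},$$
where the vectors $\mathbf w_h(y)$ are unknown. In episode $t$ the learner runs a possibly history-dependent policy $\pi_t$. With the usual value functions, which take values in $[0,1]$, the regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(V_1^*(s_1)-V_1^{\pi_t}(s_1)\big).$$

### 2.2 Assumptions and Notations

Assumption 1 holds throughout. The other two are used where stated, and their constants are known to the learner.

**Assumption 1.** $\|\phi_h(s,a)\|_2\le1$ and $\|\mathbf w_h(y)\|_2\le S$, for a known $S\ge1$.

**Assumption 2** (coverability)**.** $\sum_y\max_{s,a}P_h(y\mid s,a)\le C$ for every $h$.

**Assumption 3** (bounded logits)**.** $|\mathbf w_h(y)^\top\phi_h(s,a)|\le B$ for all $h,y,s,a$.

Assumption 2 is known as pushforward coverability [11]. It permits nearly deterministic transitions, and Assumption 3 implies it with $C=e^{2B}$.

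The condition $\sum_y\|\mathbf w_h(y)\|_2^2\le S^2$ of [1] implies Assumption 2 with $C=S^2+e^2$. Indeed, at most $S^2$ states have $\|\mathbf w_h(y)\|_2>1$. If $K'$ other states remain, each of them always has probability at most $e^2/K'$.

**Other Notations.** We write $\mathcal X_h$ for the set of features at step $h$, and $P_hV(s,a)=\sum_yP_h(y\mid s,a)V(y)$. When $h$ is fixed, $p_{\mathbf x}$ is the next-state distribution at feature $\mathbf x$. The feature visited at step $h$ of episode $i$ is $\mathbf x_h^i$. As in Table 1,
$$n=\min\{K,T\},\qquad \Phi=\min\{n,(AT)^{1/4}\sqrt n\}.$$

### 2.3 Optimistic Algorithm with a $K$-Free Bound

**A Small Class of Bellman Backups.** A backup $P_hV$ depends on all $K$ weight vectors. Coverability lets us replace it by a softmax over a few sampled states.

**Lemma 1.** *For $\epsilon\in(0,1)$ there is a finite class $\mathcal G$ of $[0,1]$-valued functions on $\mathbb R^d$, depending only on $(d,S,C,\epsilon)$, with*
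$$\log|\mathcal G|=\mathcal O\big(Cd^2\epsilon^{-2}\log^2(2S/\epsilon)\big)$$
*and the following property. Under Assumptions 1 and 2, for every $h$ and every $[0,1]$-valued $V$, some $g\in\mathcal G$ satisfies $|g(\phi_h(s,a))-P_hV(s,a)|\le\epsilon$ for all $(s,a)$.*

For $\epsilon=1$ we take $\mathcal G=\{0\}$, which has the same approximation property.

**Confidence Set.** For $g=(g_1,\dots,g_H)\in\mathcal G^H$, define
$$Q_h^g=r_h+g_h\circ\phi_h,\qquad V_h^g=\min\{1,\max_aQ_h^g(\cdot,a)\},\qquad V^g_{H+1}=0.$$
Let $\pi^g$ be greedy for $Q^g$, and let $\beta=\log(2HT|\mathcal G|^3)$. The set $\mathcal C_t$ contains those $g$ such that, for every $h$ and $g'\in\mathcal G$, the function $\psi=(g_h-g'-2\epsilon)_+$ satisfies
$$\sum_{i<t}\psi(\mathbf x_h^i)\Big(g_h(\mathbf x_h^i)-V_{h+1}^g(s_{h+1}^i)-\epsilon-\tfrac12\psi(\mathbf x_h^i)\Big)\le\beta.\tag{1}$$
This test ignores errors of order $\epsilon$. A squared-loss analysis would multiply them by $\sqrt{CA}$ and lose the optimal exponent of $A$.

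> **Algorithm 1.** In episode $t$, choose $g^t\in\arg\max_{g\in\mathcal C_t}V_1^g(s_1)$ and run $\pi^{g^t}$.

Here and below, the learner acts arbitrarily if its rule is undefined. This happens only outside the high-probability events of the analysis.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with $\epsilon=\min\{1,(C^2d^2A/T)^{1/4}\}$ ensures*
$$\mathrm{Reg}_T=\widetilde{\mathcal O}\big(H\sqrt{Cd}\,A^{1/4}T^{3/4}\big),$$
*where $\widetilde{\mathcal O}$ hides only logarithms of $H$, $S$ and $T$.*

**Remark 1.** Under the norm condition of [1], this is $\widetilde{\mathcal O}(HS\sqrt d\,A^{1/4}T^{3/4})$, with no exponentially large lower-order term.

## 3 Algorithm with Optimal Exponents

We first show what no algorithm can achieve, and then match that bound for every $K$.

### 3.1 Statistical and Computational Barriers

**Theorem 2.** *For every integer $k\ge1$ there is $c_k>0$ with the following property. For all $K,A,T\ge2$ and every algorithm, some softmax MDP with at most $K$ states, $A$ actions, $H=3$, $B=1$, $d\le2kn^{1/k}$ and $S=\sqrt d$ forces*
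$$\mathrm{Reg}_T\ge c_k\big(\sqrt T+\Phi/\log T\big).$$

Since $k$ is arbitrary, no polynomial in $d$ can compensate for a better exponent. For example, with many actions, regret $\mathrm{poly}(d,\log A)(T^{1-c}+K^{1-c})$ is impossible for every $c>0$.

The computational barrier uses the following problem. One receives uniform examples $\mathbf x\in\{\pm1\}^d$, labelled by $\prod_{i\in I}x_i$ for an unknown set $I$ of size $k$. Each label is flipped with probability $1/4$. The task is to predict the parity of a fresh example with probability $2/3$. The *sparse parity conjecture* says that for every $p$ there is an odd $k\ge3$ for which time $\mathcal O(d^p)$ does not suffice. The known algorithms take time $d^{\Omega(k)}$ [20].

**Proposition 1.** *Assume the sparse parity conjecture and fix $c>0$. Let states be bit strings, with features and rewards computable in polynomial time. No algorithm running in time $\mathrm{poly}(d,\log K,T)$ has regret $\mathrm{poly}(d,\log K)\,T^{1-c}$ on all softmax MDPs with $A=2$, $H=3$, $B=1$ and $S=\sqrt d$.*

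### 3.2 Matching Algorithm

We now use Assumption 3 and fix $k\ge1$. The symbol $\Xi$ denotes a factor of the form $c_k'\,d^{\mathcal O(k)}\,\mathrm{poly}(H,e^B,\log(KAST))$, which may change from line to line.

The following estimator is maintained separately for each step $h$, which we drop from the notation. Its data are pairs $(\mathbf x_i,y_i)$ of a feature and a next state. Subtracting $\mathbf w(0)$ from all weights, we may assume $\mathbf w(0)=0$ and
$$\mathbf w(y)\in\mathcal W=\{\mathbf w:\|\mathbf w\|_2\le2S,\ |\mathbf w^\top\mathbf x|\le2B\ \text{ for all }\mathbf x\in\mathcal X\}.$$

**Pilot Estimate.** Let $\Sigma=S^{-2}I+\sum_{i:y_i=0}\mathbf x_i\mathbf x_i^\top$. A new *epoch* starts whenever $\det\Sigma$ exceeds twice its value at the start of the current one.

At the start of an epoch, freeze $\bar\Sigma=\Sigma$ and put $\bar{\mathbf w}(0)=0$. For $y\neq0$, let $\bar{\mathbf w}(y)$ minimize over $\mathcal W$ the binary logistic loss for $y$ against $0$, using all past data with $y_i\in\{0,y\}$. Let $\bar p_{\mathbf x}$ be the softmax with these weights. The pilot is trusted on $\mathcal X_0=\{\mathbf x\in\mathcal X:\beta_0\|\mathbf x\|_{\bar\Sigma^{-1}}\le\eta\}$, where
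$$\beta_0=4+8e^{2B}\sqrt{d\log(1+TS^2)+2\log(KHT)},\qquad \eta=\tfrac14(1000H\sqrt T)^{-1/(k+1)}.$$

**Reweighted Polynomial Regression.** Let $\mathbf m(\mathbf x)\in\mathbb R^D$ list the monomials of degree at most $k$, so $D\le(d+1)^k$. Put $\mathbf m_i=\mathbf m(\mathbf x_i)$ and $\Theta=5\sqrt D(8S\sqrt d)^k$. Summing over the current epoch's samples with $\mathbf x_i\in\mathcal X_0$, define
$$\Lambda=\Theta^{-2}I+\sum_i\alpha_i\mathbf m_i\mathbf m_i^\top,\qquad \widetilde\Lambda=\Theta^{-2}I+\sum_i\alpha_i\omega_i\mathbf m_i\mathbf m_i^\top,$$
$$\alpha_i=\min\Big\{1,\frac1{K\|\mathbf m_i\|^2_{\Lambda_i^{-1}}}\Big\},\qquad \omega_i=\frac1{K\bar p_{\mathbf x_i}(y_i)}.$$
Here $\Lambda_i$ is the value of $\Lambda$ just before sample $i$. The transition estimate is
$$\widehat\gamma_y(\mathbf x)=\mathbf m(\mathbf x)^\top\widetilde\Lambda^{-1}\sum_i\alpha_i\omega_i\mathbf m_i\,K\mathbb 1\{y_i=y\},\qquad \widehat P(y\mid\mathbf x)\propto\bar p_{\mathbf x}(y)\,\widehat\gamma_y(\mathbf x).\tag{2}$$

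Set
$$\Gamma=2D\log(1+T\Theta^2),\quad \iota=\log(6KAHT^2),\quad \beta_1=12e^{12B}(\iota+\sqrt\Gamma),\quad \epsilon_0=\frac1{100H\sqrt T}.$$
A state-action pair with feature $\mathbf x$ is *known* if $\mathbf x\in\mathcal X_0$ and $\beta_1\sqrt K\|\mathbf m(\mathbf x)\|_{\Lambda^{-1}}\le1/(100H)$. Its bonus is $b=4(\beta_1\|\mathbf m(\mathbf x)\|_{\Lambda^{-1}}+\epsilon_0)$.

**Proposition 2.** *Under Assumptions 1 and 3, the following holds for any learner. With probability at least $1-2/T$, in every episode, every known pair satisfies*
$$|\widehat P_h(y\mid s,a)-P_h(y\mid s,a)|\le\frac{P_h(y\mid s,a)}{12H}\ \ \text{for all }y,\qquad |(\widehat P_h-P_h)V^*_{h+1}(s,a)|\le b_h(s,a).\tag{3}$$
*The expected number of visits to unknown pairs is at most $\Xi KT^{1/k}$. The bonuses of the visited known pairs always sum to at most $\Xi\sqrt T$.*

**Overall Algorithm and Guarantees.** For $g\in\mathcal C_t$, define $\bar V^g_{H+1}=0$, $\bar V_h^g=\max_a\bar Q_h^g(\cdot,a)$, and
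$$\bar Q^g_h=\begin{cases}r_h+\widehat P_h\bar V^g_{h+1}+b_h&\text{on known pairs},\\ Q_h^g+H\epsilon&\text{on unknown pairs}.\end{cases}$$

> **Algorithm 2.** Set $\epsilon=\Phi/n$ and $C=e^{2B}$. In episode $t$:
> 1. Choose $g^t\in\arg\max_{g\in\mathcal C_t}\bar V_1^g(s_1)$.
> 2. Act greedily for $\bar Q^{g^t}$. After playing an unknown pair, switch to $\pi^{g^t}$ for the rest of the episode.
> 3. Update (1) and (2) with all observed transitions.

**Theorem 3.** *Under Assumptions 1 and 3, for every integer $k\ge1$, Algorithm 2 ensures*
$$\mathrm{Reg}_T\le\Xi\big(\sqrt T+T^{1/k}\Phi\big).$$

Taking $k$ large in Theorems 2 and 3 gives the minimax exponents.

**Corollary 1.** *Fix $c>0$ and let $K$ and $A$ grow at most polynomially in $T$. Consider softmax MDPs with at most $K$ states that satisfy Assumptions 1 and 3. Some algorithm guarantees regret $\mathrm{poly}(d,H,e^B,\log(ST))\,T^{c}(\sqrt T+\Phi)$, where the polynomial depends on $c$. No algorithm guarantees a bound of this form with $T^{-c}$ in place of $T^c$.*

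**Remark 2.** With $\epsilon=1$, Algorithm 2 needs only convex optimization, least squares and dynamic programming over the $K$ states. The same proof then gives regret $\Xi(\sqrt T+KT^{1/k})$.

### 3.3 Analysis

This section explains the main ideas. The proofs are in the appendices.

**Hiding Rewards in Parities.** In the lower bound, a next state consists of a uniformly chosen group and $k$ noisy bits, and its reward is the parity of those bits. Each bit reads one entry of a short hidden table, so the logits are linear in a small dimension. Their parity can nevertheless encode a sparse function on about $(d/k)^k$ state-action pairs. Learning the tables requires seeing the same group repeatedly, which takes order $K$ exploratory actions.

**Linearizing by Reweighting.** After about $K$ samples the pilot is accurate. Weighting each transition by $1/\bar p$ then leaves a softmax with very small logits, which is close to a low-degree polynomial in $\mathbf x$. The reweighted model is therefore nearly a linear MDP. A fixed value function can be backed up in it with error free of $K$.

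**The Middle Regime.** Fix a resolution $\epsilon$. Errors larger than $\epsilon$ cost about $\sqrt{AT}/\epsilon$ in total, through the confidence set (1). Smaller errors are paid only until (2) becomes accurate, which costs about $n\epsilon$. Balancing the two gives $\Phi$.

## 4 More Discussions and Related Work

**On the Tightness of Our Bounds.** Corollary 1 concerns bounds that are polynomial in $d$, and the hard instances let $d$ grow as a small power of $n$. We do not claim optimality for fixed $d$, or in $H$, $C$ and $e^B$. The Frobenius norm of the hard instances grows with $K$, so the lower bound $\Phi$ does not apply when that norm is constant. We do not know whether the middle regime is attainable under coverability alone.

**Logistic Bandits and MDPs.** Later work on MLogB studies sharper regret bounds and cheaper updates [3, 4, 24]. The MDP results [6, 7, 8] and the exponential family model of [21] use known next-state features. Here the next-state vectors are unknown, which is what creates the three regimes.

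**Origins of the Techniques.** Algorithm 1 follows the global optimism of [12] and the coverability analysis of [10]. Test (1) resembles Vapnik's $\epsilon$-insensitive loss. Lemma 1 uses Maurey's sampling argument with sensitivity weights [13]; related sampling is used to approximate attention [25].

The rate $A^{1/4}T^{3/4}$ appears as a lower bound for dimension-free linear contextual bandits [14]. There it disappears once polynomial dependence on the dimension is allowed, whereas here it persists. Hiding information until samples collide [19] and removing bias by polynomial approximation [18] are familiar from large-alphabet estimation.

The pilot is the individualized regression of [17], updated rarely as in [15]. Down-weighting samples of high leverage follows [16]. Known pairs come from [22], and absorbing a relative error of order $1/H$ comes from [9].

## 5 Conclusion

Under coverability, the transition model suggested in [1] can be learned with no dependence on the number of states or on $\kappa$. Among bounds polynomial in $d$, the optimal such rate is $A^{1/4}T^{3/4}$. Under bounded logits, the $\sqrt T$ exponent of linear MDPs returns after about $K^2$ episodes. Finding natural subclasses that admit efficient $K$-free algorithms remains open.

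## A Useful Properties

**Property 1.** If every logit changes by at most $u$, a softmax average of values in $[0,1]$ changes by at most $u$. Indeed, its derivative along the segment is the covariance of the values with the change in logits.

**Property 2** (Ville's inequality)**.** If $\mathbb E[e^{X_i}\mid\text{past}]\le1$ for all $i$, then with probability at least $1-\delta$ every partial sum of the $X_i$ is at most $\log(1/\delta)$.

**Property 3** ([15, Theorem 1])**.** Let $\mathbf x_i\in\mathbb R^d$ be predictable with $\|\mathbf x_i\|_2\le1$, and let $\zeta_i$ be martingale differences with $|\zeta_i|\le1$. Put $\Sigma_t=\lambda I+\sum_{i\le t}\mathbf x_i\mathbf x_i^\top$. With probability at least $1-\delta$, for all $t\le T$,
$$\Big\|\sum_{i\le t}\zeta_i\mathbf x_i\Big\|^2_{\Sigma_t^{-1}}\le d\log(1+T/\lambda)+2\log(1/\delta).$$

The next lemma is a variant of the Bernstein bound in [16].

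**Lemma 2.** *Let $\mathbf a_i$ be predictable, $\Lambda_1\succ0$, $\Lambda_{i+1}=\Lambda_i+\mathbf a_i\mathbf a_i^\top$ and $l_i=\|\mathbf a_i\|^2_{\Lambda_i^{-1}}$. Suppose $l_i\le1/K$ and $\sum_il_i\le\Gamma$. Let $\zeta_i$ be martingale differences with $|\zeta_i|\le R\sqrt K$ and conditional variance at most $R^2$. For $\iota\ge1$, with probability at least $1-2e^{-\iota}$, for all $t$,*
$$\Big\|\sum_{i<t}\zeta_i\mathbf a_i\Big\|_{\Lambda_t^{-1}}\le R(3\iota+2\sqrt\Gamma).$$

*Proof.* Take $R=1$ and $\rho=3\iota+2\sqrt\Gamma$. Let $X_t$ be the square of the left side, and let $u_t=\mathbf a_t^\top\Lambda_t^{-1}\sum_{i<t}\zeta_i\mathbf a_i$. The Sherman–Morrison formula gives
$$X_{t+1}=X_t+\frac{2\zeta_tu_t-u_t^2+\zeta_t^2l_t}{1+l_t}.$$
Put $u_t'=u_t\mathbb 1\{X_t\le\rho^2\}/(1+l_t)$. Then $|\zeta_tu'_t|\le\rho$ and $\zeta_t^2l_t\le1$.

Apply Property 2 twice, using $e^x\le1+x+x^2$ on $[-1,1]$ and $e^x\le1+2x$ on $[0,1]$. With probability at least $1-2e^{-\iota}$, all partial sums satisfy
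$$\sum\zeta_tu_t'\le\rho^{-1}\sum u_t'^2+\rho\iota,\qquad\sum\zeta_t^2l_t\le2\Gamma+\iota.$$
Since $\rho\ge2$, induction on $t$ gives $X_t\le2\rho\iota+2\Gamma+\iota\le\rho^2$. ∎

## B Omitted Proofs for Section 2

### B.1 Proof of Lemma 1

Let $N=\lceil192C\epsilon^{-2}\log(5(1+16S/\epsilon)^d)\rceil$. The class $\mathcal G$ consists of the functions
$$\mathbf x\mapsto\frac{\sum_{j=1}^Nv_j\exp(\mathbf w_j^\top\mathbf x+o_j)}{\sum_{j=1}^N\exp(\mathbf w_j^\top\mathbf x+o_j)}.\tag{4}$$
Here $\mathbf w_j$ ranges over an $\epsilon/8$-net of the ball of radius $S$, $o_j$ over an $\epsilon/8$-net of $[-2S,2S]$, and $v_j$ over an $\epsilon/4$-net of $[0,1]$. This gives the stated size.

Fix $h$ and $V$. Let $u(y)=\max_{\mathbf x\in\mathcal X_h}p_{\mathbf x}(y)$ and $\nu=u/\sum_yu(y)$. Draw $y_1,\dots,y_N$ independently from $\nu$, and set
$$F_V(\mathbf x)=\frac1N\sum_j\frac{V(y_j)p_{\mathbf x}(y_j)}{\nu(y_j)}.$$
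Define $F_1$ in the same way with $V\equiv1$. For $\mathbf x\in\mathcal X_h$, each summand lies in $[0,C]$ and has variance at most $C$. By Bernstein's inequality, each of $F_V(\mathbf x)$ and $F_1(\mathbf x)$ deviates from its mean by more than $\epsilon/8$ with probability at most $2\exp(-N\epsilon^2/(192C))$.

The set $\mathcal X_h$ contains an $\epsilon/(8S)$-net of size at most $(1+16S/\epsilon)^d$. By a union bound, some draw has no such deviation on the net. Since $F_V/F_1\in[0,1]$, this ratio is within $\epsilon/4$ of $p_{\mathbf x}V$ on the net.

The ratio has the form (4), with unrounded parameters $\mathbf w_j=\mathbf w_h(y_j)$, $v_j=V(y_j)$ and $o_j=-\log(Ku(y_j))\in[-2S,2S]$. By Property 1, both it and $p_{\mathbf x}V$ are $S$-Lipschitz, so they differ by at most $\epsilon/2$ on $\mathcal X_h$. Rounding the parameters adds at most $\epsilon/2$. ∎

### B.2 Proof of Theorem 1

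#### B.2.1 Main Proof

Let $e_h^g=g_h\circ\phi_h-P_hV^g_{h+1}$ be the Bellman error of $g$. The following lemma is proved in B.2.2.

**Lemma 3.** *Under Assumptions 1 and 2, for any learner, the following hold with probability at least $1-2/T$.*

1. *Some $g^*$ with $|Q_h^{g^*}-Q_h^*|\le H\epsilon$ for all $h$ belongs to every $\mathcal C_t$.*
2. *For any choices $g^t\in\mathcal C_t$, there are functions $\psi_h^t\ge0$ such that $e_h^{g^t}\le3\epsilon+\psi^t_h$ and, for every $h$,*
$$\sum_t\mathbb E^{\pi_t}\psi_h^t(s_h,a_h)\le2CA+\sqrt{28\beta CAT\log T}.$$
*If $\epsilon=1$, then $\psi^t_h=0$.*

On this event, $V_1^{g^t}(s_1)\ge V_1^*(s_1)-H\epsilon$. At the action of $\pi^g$ we have $V_h^g\le r_h+e_h^g+P_hV_{h+1}^g$. Telescoping gives
$$V_1^*(s_1)-V_1^{\pi_t}(s_1)\le4H\epsilon+\sum_h\mathbb E^{\pi_t}\psi_h^t.$$
Therefore
$$\mathrm{Reg}_T\le2+H\big(4\epsilon T+2CA+\sqrt{28\beta CAT\log T}\big).$$
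If $\epsilon<1$, then $\beta=\widetilde{\mathcal O}(Cd^2/\epsilon^2)$ and $CA\le\epsilon T$, so the right side is $\widetilde{\mathcal O}(H\epsilon T)$. If $\epsilon=1$, the theorem follows from $\mathrm{Reg}_T\le T$. ∎

#### B.2.2 Proof of Lemma 3

**Concentration.** Fix $h,g_h,g_{h+1},g'$, and let $\psi\in[0,1]$ be as in (1). Write $\psi_i=\psi(\mathbf x^i_h)$ and
$$\zeta_i=P_hV^g_{h+1}(s_h^i,a_h^i)-V^g_{h+1}(s^i_{h+1}).$$
By Hoeffding's lemma, Property 2 applies to $\pm2\psi_i\zeta_i-\psi_i^2/2$. It also applies to $\frac12\mathbb E^{\pi_i}\psi^2-\psi_i^2$, because $e^{-x}\le1-x/2$ on $[0,1]$. A union bound shows that, with probability at least $1-2/T$, for all these choices and all $t$,
$$\Big|\sum_{i<t}\psi_i\zeta_i\Big|\le\frac14\sum_{i<t}\psi_i^2+\frac\beta2,\qquad\sum_{i<t}\mathbb E^{\pi_i}\psi^2\le2\sum_{i<t}\psi_i^2+2\beta.\tag{5}$$
The left side of (1) equals $\sum_{i<t}\psi_i\big(e_h^g(s^i_h,a^i_h)-\epsilon+\zeta_i-\psi_i/2\big)$.

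**Part 1.** Using Lemma 1 backwards in $h$, choose $g^*$ with $|e_h^{g^*}|\le\epsilon$ everywhere. Induction gives $|Q_h^{g^*}-Q_h^*|\le H\epsilon$. By (5), $g^*$ passes every test.

**Part 2.** Given $g=g^t$, take $g'\in\mathcal G$ within $\epsilon$ of $P_hV_{h+1}^g$. Let $\psi^t_h=\psi\circ\phi_h$ for the corresponding test function $\psi$. Then $e_h^g\le3\epsilon+\psi_h^t$, and $e_h^g-\epsilon\ge\psi_h^t$ wherever $\psi_h^t>0$. Now (1) and (5) give
$$\sum_{i<t}\psi_i^2\le6\beta,\qquad\sum_{i<t}\mathbb E^{\pi_i}(\psi^t_h)^2\le14\beta.$$

Let $\mu_t(z)$ be the probability that $\pi_t$ visits the pair $z$ at step $h$, and let $M_t=\sum_{i<t}\mu_i$. For $h\ge2$ put $\bar\mu(s,a)=\max_{z}P_{h-1}(s\mid z)$, and for $h=1$ put $\bar\mu(s,a)=\mathbb 1\{s=s_1\}$. Then $\mu_t\le\bar\mu$ and $\sum_z\bar\mu(z)\le CA$. Pairs with $\bar\mu(z)=0$ can be ignored.

In the sum $\sum_{t,z}\mu_t(z)\psi^t_h(z)$, the terms with $M_t(z)<\bar\mu(z)$ contribute at most $2CA$. Over the other terms, $\mu_t/M_t\le2\log(M_{t+1}/M_t)$, so
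$$\sum_{t,z}\frac{\mu_t(z)^2}{M_t(z)}\le2CA\log T,\qquad\sum_{t,z}M_t(z)\psi_h^t(z)^2\le14\beta T.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

## C Omitted Proofs for Section 3

### C.1 Proof of Theorem 2

#### C.1.1 Main Proof

**The $\sqrt T$ term.** Take two states and $d=1$. At step 2, use features $\pm1$ and weights $w(0)=0$, $w(1)=\pm T^{-1/2}$. All other features are zero, and the only reward is $1/3$ in state 1 at step 3. The two instances differ by $\mathcal O(1/T)$ in KL divergence per episode, and a wrong action costs $\Omega(T^{-1/2})$. The standard two-point argument [23, Chapter 15] gives regret $\Omega(\sqrt T)$.

This proves the theorem when $n$ is bounded in terms of $k$. Otherwise, let $n_0$ be the largest power of two not exceeding $\min\{T/16,K/4^k\}$. It is within a $k$-dependent factor of $n$. If $T>n_0^2$, the $\sqrt T$ term again suffices. We may therefore assume that $T\le n_0^2$ and that $T$ is large in terms of $k$.

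**Parameters.** Let $A'=\min\{A-1,\lfloor n_0^2/T\rfloor\}$, and let $M$ be the power of two in $[2\sqrt{T/A'},4\sqrt{T/A'})$. Set
$$Z=MA',\qquad G=2^kn_0,\qquad p=\frac{n_0}{4TA'},\qquad\Delta=\frac{2^{-k-6}}{\log T}\sqrt{\frac T{n_0M}},\qquad\tau=\tanh\frac1k.$$
Then $Z\le4n_0$ and $1\le T/M\le n_0/2$. Let $L=2^\ell$ be the least power of two with $L^k\ge4n_0$. The dimension is $d=kL\le2kn^{1/k}$.

**The instances.** The states are $(J,\xi)\in[G]\times\{\pm1\}^k$, and we call $J$ the *group*. There are $4^kn_0\le K$ states. Features at steps 1 and 3 are zero, so the state at step 2 is uniform. Split the states into $M$ equal classes, called *contexts*. The reward at step 1 is zero, and at step 3 it is $(1+\prod_l\xi_l)/6$.

At step 2 there are $A'$ *risky* actions with reward zero. All other actions are *safe*: they have feature zero and reward $\tau^k\Delta/12$.

Identify the $Z$ pairs of a context and a risky action with distinct points $z\in(\mathbb F_2^\ell)^k$. Draw independent uniform signs $\sigma_z$, which the learner knows. Give $z$ the unit feature
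$$k^{-1/2}(\sigma_z\mathbf e_{z_1},\mathbf e_{z_2},\dots,\mathbf e_{z_k})\in\mathbb R^{kL}.$$

Let $\mathcal U$ be the set of tuples $u=(u_1,\dots,u_k)$ in which each $u_l\in\{\pm1\}^L$ has the form $u_l(i)=\pm(-1)^{\langle v,i\rangle}$ for some $v\in\mathbb F_2^\ell$. Write
$$u^z=(\sigma_zu_1(z_1),u_2(z_2),\dots,u_k(z_k)),\qquad\chi_z(u)=\prod_lu^z_l.$$
Under the uniform law on $\mathcal U$, the $\chi_z$ have mean zero and are orthonormal.

Each group has a hidden element $u_J\in\mathcal U$, and
$$\mathbf w_2(J,\xi)=k^{-1/2}(\xi_1u_{J,1},\dots,\xi_ku_{J,k}).$$
This vector has norm $\sqrt L\le\sqrt d$, and its logit at $z$ is $\langle\xi,u_J^z\rangle/k\in[-1,1]$. Playing $z$ therefore produces a uniform group $J$, followed by independent bits $\xi_l$ with means $\tau(u_J^z)_l$. The value of $z$ is
$$\tfrac16+\tfrac16\tau^kF(z),\qquad F(z)=\frac1G\sum_J\chi_z(u_J).$$
The value of a safe action is the same expression with $\Delta/2$ in place of $F(z)$.

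**The prior.** Draw independent $\theta_z\sim\mathrm{Bernoulli}(p)$, and call $z$ *good* if $\theta_z=1$. Put $\nu_\theta=\Delta\sum_z\theta_z\chi_z$. If $\|\nu_\theta\|_\infty\le1/2$, draw the $u_J$ independently with density $1+\nu_\theta$ relative to the uniform law. Otherwise draw them uniformly.

For fixed $u$, the terms of $\nu_\theta(u)$ are independent and centered. They are bounded by $2^{-7}/\log T$ and have total variance at most $2^{-16}/\log^2T$. Bernstein's inequality gives $\Pr[|\nu_\theta(u)|>1/4]\le2T^{-12}$. Since $|\mathcal U|\le4^kT$,
$$\Pr[\|\nu_\theta\|_\infty>1/4]\le T^{-3}.\tag{6}$$
The same bound holds conditionally on $\theta_z=0$, for any $z$.

Under the density $1+\nu_\theta$, the mean of $F(z)$ is $\Delta\theta_z$. Also $G\Delta^2=\Omega_k(\sqrt T/\log^2T)$. By Hoeffding's inequality and (6), with probability at least $1-2T^{-3}$,
$$|F(z)-\Delta\theta_z|\le\Delta/8\quad\text{for all }z.\tag{7}$$

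Call an episode a *mistake* if the learner plays a risky pair that is not good, or plays safe in a context that has a good pair. Under (7), each mistake costs at least $\tau^k\Delta/24$. If $R\le T$ counts the mistakes, the regret averaged over the prior is at least
$$\tfrac1{24}\tau^k\Delta\,(\mathbb ER-2T^{-2}).\tag{8}$$

**Counting mistakes.** Stop the interaction after $n_0$ risky plays or $T$ episodes, whichever comes first. The stopped transcript includes $\sigma$ and the policies used. Let $\mathrm{TV}_z$ be the total variation distance between its laws given $\theta_z=0$ and given $\theta_z=1$. The following lemma is proved in C.1.2.

**Lemma 4.** $\sum_z\mathrm{TV}_z\le Z/8$.

For each episode up to the stopping time, consider the probability that its policy plays $z$, given the context of $z$. Let $q_z\in[0,1]$ be the sum of these probabilities divided by $T$. On any instance, the expected number of plays of $z$ up to stopping is $(T/M)\,\mathbb Eq_z$. Since $p\le1/2$,
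$$\sum_z\mathbb E[q_z\mid\theta_z=0]\le2\sum_z\mathbb Eq_z\le2n_0M/T.$$
Let $N$ count the plays of good pairs up to stopping. By Lemma 4 and $n_0\le T/16$,
$$\mathbb EN=\frac{pT}M\sum_z\mathbb E[q_z\mid\theta_z=1]\le2pn_0+\frac{pTA'}8\le\frac{n_0}{16}.$$

Let $O$ count the episodes, among all $T$, whose context has a good pair. Contexts are independent and uniform, and $pA'\le1/64$. Hence
$$\mathbb EO\ge\frac{127}{128}\cdot\frac{n_0}4,\qquad\mathbb EO^2\le\Big(\frac{n_0}4\Big)^2+\frac{n_0}4\cdot\frac{2T}M\le\frac{5n_0^2}{16}.$$
The inequality $\min\{O,n_0\}\ge O-O^2/(4n_0)$ then gives $\mathbb E\min\{O,n_0\}\ge n_0/8$.

If $n_0$ risky plays occur, then $R\ge n_0-N$. Otherwise $R\ge O-N$. Thus $\mathbb ER\ge n_0/16$, and (8) is at least a $k$-dependent constant times
$$n_0\Delta=\Omega_k\big(\sqrt{n_0}\,(TA')^{1/4}/\log T\big).$$
Finally, $TA'\ge\frac12\min\{AT,n_0^2\}$, so this is $\Omega_k(\Phi/\log T)$. Some instance in the prior attains the average. Taking the harder of this instance and the two-state instance proves the theorem. ∎

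#### C.1.2 Proof of Lemma 4

Let $N_J$ count the risky plays, up to stopping, that led to group $J$. As a function of $(u_J)_J$, the likelihood of the transcript is proportional to $\prod_J\mathcal L_J(u_J)$, where
$$\mathcal L_J(u)=\prod_{\text{risky plays }t\text{ with }J_t=J}\ \prod_{l=1}^k\big(1+\tau\xi_{t,l}u_l^{z_t}\big).$$
Define $\mu_J(z)=\mathbb E_u[\chi_z\mathcal L_J]/\mathbb E_u[\mathcal L_J]\in[-1,1]$, with $u$ uniform on $\mathcal U$.

**Few coefficients are nonzero.** Both expectations factor over $l$. Expand the product over $t$. The $l$-th factor of the numerator vanishes unless $z_l$ is the sum of a nonempty subfamily of the $N_J$ indices $z_{t,l}$. Hence
$$\sum_z\mu_J(z)^2\le(2^{N_J}-1)^k\le2^{kN_J}-1.$$
The groups of successive risky plays are independent and uniform, so $N_J$ is dominated by $\mathrm{Binomial}(n_0,1/G)$. Therefore
$$\mathbb E\sum_J\sum_z\mu_J(z)^2\le G\big(e^{2^kn_0/G}-1\big)\le2G.\tag{9}$$

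**Changing one pair.** Fix $z$, $\sigma$ and the other coordinates of $\theta$. Let $\nu$ be $\nu_\theta$ with $\theta_z=0$, and suppose $\|\nu\|_\infty\le1/4$. Let $\mathbb P_0$ and $\mathbb P_1$ be the transcript laws for $\theta_z=0$ and $\theta_z=1$. Integrating out the independent $u_J$ gives
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_J(1+X_J),\qquad X_J=\frac{\Delta\,\mu_J(z)}{1+\mathbb E_u[\nu\mathcal L_J]/\mathbb E_u[\mathcal L_J]}.$$
The denominator is at least $3/4$, so $|X_J|\le1/2$. Each factor $1+X_J$ is itself a likelihood ratio, obtained by changing only the prior of $u_J$. Thus $\mathbb E_0X_J=0$.

Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le2\Delta^2\,\mathbb E_0\sum_J\mu_J(z)^2.$$
Pinsker's and Jensen's inequalities, (6), and $\Pr[\theta_z=0]\ge1/2$ give
$$\mathrm{TV}_z\le T^{-3}+\Delta\Big(2\,\mathbb E\sum_J\mu_J(z)^2\Big)^{1/2}.$$
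Average over $z$, and use (9) and $M^2A'\ge4T$:
$$\frac1Z\sum_z\mathrm{TV}_z\le T^{-3}+\Delta\sqrt{4G/Z}\le T^{-3}+2^{-6}\le\frac18.\qquad∎$$

### C.2 Proof of Proposition 1

Fix an odd $k\ge3$ and $I=\{i_1,\dots,i_k\}$. The states are $\{\pm1\}^d$, and the actions are $\pm1$. The feature at step 2 is $\phi_2(\mathbf x,a)=a\mathbf x/\sqrt d$, and all other features are zero. The only reward is $(1+y_1)/6$ in state $y$ at step 3.

Choose a uniformly random bijection $y\mapsto(\xi(y),J(y))\in\{\pm1\}^k\times[2^{d-k}]$ subject to $\prod_l\xi_l(y)=y_1$. Set
$$\mathbf w_2(y)=\frac{\sqrt d}k\sum_l\xi_l(y)\mathbf e_{i_l}.$$
As in C.1, the next state has a uniform $J$ and satisfies $\mathbb E[y_1]=\tau^ka\prod_{i\in I}x_i$, where $\tau=\tanh(1/k)$. The optimal action is the parity, and the other action costs $\tau^k/3$.

We simulate this MDP from noisy parity examples. Present the example as the state at step 2. Multiply its label by $a$ and add noise to reduce its correlation with $a\prod_{i\in I}x_i$ from $1/2$ to $\tau^k$. Use the result as $y_1$, and draw the other coordinates uniformly.

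Averaged over the bijection, and until some $J$ repeats, each true next state is uniform among the unused states with its first coordinate. The simulation can therefore be coupled with the MDP until a $J$ or a simulated next state repeats. Over $T$ episodes this has probability at most $T^22^{k-d}$.

Suppose an algorithm has regret at most $d^pT^{1-c}$. Take $T=\lceil d^{(p+1)/c}\rceil$, insert the fresh example in a uniformly chosen episode, and output the action taken. It differs from the parity with probability at most $3\tau^{-k}/d+T^22^{k-d}=o(1)$. The running time is polynomial in $d$, with an exponent independent of $k$. This contradicts the conjecture. ∎

### C.3 Proof of Proposition 2

**Accuracy of the pilot.** Let $\boldsymbol\delta_y=\mathbf w(y)-\bar{\mathbf w}(y)$. For $y\ne0$, let $\ell_y$ be the pilot's loss, and let $\Sigma_y\succeq\bar\Sigma$ be $S^{-2}I$ plus the Gram matrix of its data.

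Given that $y_i\in\{0,y\}$, the label follows a binary logistic model with parameter $\mathbf w(y)$. The logistic loss has curvature at least $e^{-2B}/4$ on $[-2B,2B]$, and $\|\boldsymbol\delta_y\|_2\le4S$. Optimality of $\bar{\mathbf w}(y)$ therefore gives
$$\tfrac18e^{-2B}\big(\|\boldsymbol\delta_y\|^2_{\Sigma_y}-16\big)\le\|\nabla\ell_y(\mathbf w(y))\|_{\Sigma_y^{-1}}\|\boldsymbol\delta_y\|_{\Sigma_y}.$$
Apply Property 3, revealing whether $y_i\in\{0,y\}$ before revealing the label. With probability at least $1-1/T$, we get $\|\boldsymbol\delta_y\|_{\Sigma_y}\le\beta_0$ for all $y$, steps and epochs. Consequently,
$$|\boldsymbol\delta_y^\top\mathbf x|\le\eta\quad\text{for all }y\text{ and all }\mathbf x\in\mathcal X_0.\tag{10}$$
For the next two steps, condition on the history at the start of an epoch for which (10) holds.

**Polynomial approximation.** Define
$$\gamma_y(\mathbf x)=\frac{\exp(\boldsymbol\delta_y^\top\mathbf x)}{K^{-1}\sum_{y'}\exp(\boldsymbol\delta_{y'}^\top\mathbf x)}.$$
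Then $p_{\mathbf x}(y)\propto\bar p_{\mathbf x}(y)\gamma_y(\mathbf x)$ and $\sum_y\gamma_y=K$. On $\mathcal X_0$ we have $\gamma_y\in[e^{-1/2},e^{1/2}]$.

For complex $\mathbf x$ with $\max_y|\boldsymbol\delta_y^\top\mathbf x|\le1/2$, the function $\gamma_y$ is analytic and $|\gamma_y|\le e^{1/2}/(2-e^{1/2})\le5$. Let $\mathbf c_y^\top\mathbf m(\mathbf x)$ be its Taylor polynomial of degree $k$ at the origin. Cauchy's estimate on the polydisc of radius $1/(8S\sqrt d)$ gives $\|\mathbf c_y\|_2\le\Theta$.

For $\mathbf x\in\mathcal X_0$, Cauchy's estimate for $\lambda\mapsto\gamma_y(\lambda\mathbf x)$ on the disc $|\lambda|\le1/(2\eta)$ gives
$$|\gamma_y(\mathbf x)-\mathbf c_y^\top\mathbf m(\mathbf x)|\le10(2\eta)^{k+1}\le\epsilon_0.\tag{11}$$

**Regression error.** Consider the test vectors
$$v=K\mathbf e_y,\qquad v=K\bar p_{\mathbf x},\qquad v=K\bar p_{\mathbf x}\odot V^*_{h+1},$$
for all states $y$ and all $\mathbf x\in\mathcal X$, where $\odot$ is the entrywise product. There are at most $3KA$ of them. They are fixed during the epoch, nonnegative, and satisfy $\|v\|_1\le K$.

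Put $\gamma_v=K^{-1}\sum_yv(y)\gamma_y$, and define $\widehat\gamma_v$ and $\mathbf c_v$ in the same way. Then $\|\mathbf c_v\|_2\le\Theta$, and (11) holds with $v$ in place of $y$.

Let $\zeta_i=\omega_i(v(y_i)-\gamma_v(\mathbf x_i))$. Its conditional mean is proportional to
$$\sum_y\gamma_y(\mathbf x_i)\big(v(y)-\gamma_v(\mathbf x_i)\big)=0.$$
We have $\omega_i\in[e^{-4B},e^{4B}]$ and $p_{\mathbf x}(y)\le e^{2B}/K$. So the noise conditions of Lemma 2 hold with $R=3e^{8B}\sqrt K$ for $v=K\mathbf e_y$, and with $R=3e^{8B}$ for the other test vectors.

Apply Lemma 2 to $\mathbf a_i=\sqrt{\alpha_i}\,\mathbf m_i$ with noise $\sqrt{\alpha_i}\,\zeta_i$. The choice of $\alpha_i$ gives $l_i\le1/K$. Since $\|\mathbf m_i\|_2^2\le D$,
$$\sum_il_i\le2\log\det(\Theta^2\Lambda)\le\Gamma.\tag{12}$$
The total failure probability, over steps, epochs and test vectors, is at most $1/T$.

Write $\varrho_i=\gamma_v(\mathbf x_i)-\mathbf c_v^\top\mathbf m_i$. Then
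$$\widehat\gamma_v(\mathbf x)-\mathbf c_v^\top\mathbf m(\mathbf x)=\mathbf m(\mathbf x)^\top\widetilde\Lambda^{-1}\Big(\sum_i\alpha_i\zeta_i\mathbf m_i+\sum_i\alpha_i\omega_i\varrho_i\mathbf m_i-\Theta^{-2}\mathbf c_v\Big).$$
The three vectors in the bracket have $\Lambda^{-1}$-norms at most $R(3\iota+2\sqrt\Gamma)$, $e^{4B}\sqrt T\epsilon_0$ and $1$. Also $\widetilde\Lambda\succeq e^{-4B}\Lambda$. For $\mathbf x\in\mathcal X_0$ we obtain
$$|\widehat\gamma_y(\mathbf x)-\gamma_y(\mathbf x)|\le\beta_1\sqrt K\|\mathbf m(\mathbf x)\|_{\Lambda^{-1}}+\epsilon_0,\qquad|\widehat\gamma_v(\mathbf x)-\gamma_v(\mathbf x)|\le b/4,\tag{13}$$
where the second bound is for the last two types of test vector.

At a known pair, the first bound is at most $1/(50H)$. Hence $\widehat\gamma_y\ge1/2$ and $|\widehat\gamma_y/\gamma_y-1|\le1/(25H)$. Normalizing gives the first claim of (3).

For the second claim, take $v=K\bar p_{\mathbf x}\odot V^*_{h+1}$ and $v'=K\bar p_{\mathbf x}$. Then $PV_{h+1}^*=\gamma_v/\gamma_{v'}\in[0,1]$ and $\widehat PV^*_{h+1}=\widehat\gamma_v/\widehat\gamma_{v'}$, with $\widehat\gamma_{v'}\ge1/2$. By (13), these differ by at most $b$.

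**Counting.** These bounds do not use the concentration events. Each step has at most $E=1+d\log_2(1+TS^2)$ epochs, and $\Sigma\preceq2\bar\Sigma$ at the start of every episode.

A visit with $\mathbf x\notin\mathcal X_0$ leads to state $0$ with probability at least $e^{-2B}/K$. When it does, $\det\Sigma$ grows by a factor of at least $1+\eta^2/(2\beta_0^2)$. The expected number of such visits is therefore at most
$$4e^{2B}K\beta_0^2\eta^{-2}d\log(1+TS^2)\le\Xi KT^{1/k}.$$

A visit to an unknown pair with $\mathbf x\in\mathcal X_0$ has $l_i\ge1/(10^4H^2\beta_1^2K)$. By (12), there are at most $10^4H^2\beta_1^2KE\Gamma\le\Xi K$ of these.

A visit to a known pair has $\alpha_i=1$. By (12) and Cauchy–Schwarz, the bonuses of these visits sum to at most $4\beta_1\sqrt{TE\Gamma}+4T\epsilon_0$. Summing over the $H$ steps completes the proof. ∎

### C.4 Proof of Theorem 3

Work on the events of Lemma 3 and Proposition 2. Their complement contributes at most $4$ to the regret.

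**Optimism.** We have $\bar Q_h^{g^*}\ge Q^*_h$ by backward induction. On unknown pairs this is part 1 of Lemma 3. On known pairs, $\widehat P_h$ is a probability distribution, so (3) gives
$$\widehat P_h\bar V^{g^*}_{h+1}+b_h\ge\widehat P_hV_{h+1}^*+b_h\ge P_hV^*_{h+1}.$$
Hence $\bar V_1^{g^t}(s_1)\ge V_1^*(s_1)$.

**One episode.** Fix $t$ and write $g=g^t$. Let $V_h^\circ(s)$ be the value of $\pi_t$ from state $s$ at step $h$, given that it has not yet switched. Put
$$U_h=(\bar V^g_h-V_h^\circ)_+,\qquad Y_h=V_h^*-V_h^\circ\ge0.$$
The regret of the episode is $Y_1(s_1)\le U_1(s_1)$.

Suppose the greedy pair at $s$ is known. Using $\bar V^g_{h+1}\le U_{h+1}+V^\circ_{h+1}$ and then (3),
$$\begin{aligned}\bar V_h^g(s)-V_h^\circ(s)&\le\widehat P_hU_{h+1}+(\widehat P_h-P_h)(V^*_{h+1}-Y_{h+1})+b_h\\&\le\Big(1+\frac1{12H}\Big)P_hU_{h+1}+\frac{P_hY_{h+1}}{12H}+2b_h.\end{aligned}$$

Suppose instead that it is unknown. The policy then follows $\pi^g$, so telescoping as in B.2.1 gives
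$$\bar V_h^g(s)-V_h^\circ(s)\le4H\epsilon+\mathbb E\Big[\sum_{j\ge h}\psi_j^t(s_j,a_j)\ \Big|\ s_h=s,\text{ no earlier switch}\Big].$$
Both right sides are nonnegative, so they also bound $U_h(s)$.

The quantity $Y_1(s_1)$ is the expected sum of the nonnegative gaps $V_j^*(s_j)-Q_j^*(s_j,a_j)$. Therefore
$$\mathbb E^{\pi_t}\big[\mathbb 1\{\text{no switch through step }h\}\,Y_{h+1}(s_{h+1})\big]\le Y_1(s_1).$$
Unroll the recursion for $U_h$, using $(1+1/(12H))^H\le2$. The terms containing $Y$ total at most $Y_1(s_1)/6$ and can be moved to the left. This gives
$$Y_1(s_1)\le3\,\mathbb E^{\pi_t}\Big[4H\epsilon\,\mathbb 1\{\text{switch}\}+\sum_h\big(\psi_h^t+2b_h\mathbb 1\{\text{known}\}\big)\Big].$$

**Summation.** By Proposition 2, the expected number of episodes with a switch is at most $\min\{T,\Xi KT^{1/k}\}\le\Xi nT^{1/k}$. The bonuses contribute at most $\Xi\sqrt T$.

If $\epsilon=1$, the $\psi$ terms vanish. Otherwise $\epsilon^2=\sqrt{AT}/n<1$, which implies $A\le T$. By Lemmas 1 and 3, the $\psi$ terms then contribute at most
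$$\Xi\big(A+\sqrt{AT}/\epsilon\big)\le\Xi\,n\epsilon.$$
Since $n\epsilon=\Phi$, we conclude that $\mathrm{Reg}_T\le\Xi(\sqrt T+T^{1/k}\Phi)$. ∎
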